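# THE COLUMN-CIRCULAR SUBSETS-SELECTION PROBLEM: FASTER SOLUTIONS AND CONDITIONAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Boctor and Renaud solved the column-circular subsets-selection problem with $m$ elements and $n$ subsets in time $O(m^3+m^2n)$, under a condition on the optimal solution. A known circle-cover algorithm removes this condition but still needs quadratic time. We improve on that algorithm. Once the penalties are absorbed into column weights, the problem with integer data can be solved exactly in time $O(g(m+n))$ whenever some element belongs only to columns of weight at most $g$, where $g\ge1$. In particular, column-circular set-covering and set-packing with bounded integer costs take linear time. For these two problems with nonnegative real weights, we give approximation schemes that run in near-linear time for every fixed accuracy. For the general problem with arbitrary real data, a bounded-error randomized algorithm saves a logarithmic factor when $n=O(m)$. Under the $k$-cycle hypothesis, the exponent of $g$ is optimal, and the general problem cannot even be approximated in time $O((m+n)^{2-\delta})$ for any $\delta>0$.

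**Key words:** Algorithms, Approximation, Circular arcs, Complexity, Set-covering, Set-packing, Set-partitioning.

## 1- Introduction

Let $m\ge2$ elements be placed around a circle in the order $1,\dots,m$. A 0-1 matrix $A$ with $m$ rows and $n$ columns is called *column-circular* here if the ones of each column $j$ occupy a nonempty set $M_j$ of consecutive elements of the circle. Column-interval matrices are included. Each column is given by its first element and its size. Arithmetic operations and comparisons take unit time.

Given selection costs $c$, under-cover penalties $u$ and over-cover penalties $v$, the column-circular subsets-selection problem (CCSSP) is

$$\min\{cx+uy+vz \mid x,y \text{ binary},\ z\ge0,\ Ax+y-z=1\}.\tag{1}$$

It has five classical special cases:

- Requiring $y=0$ gives set-covering with over-cover penalties (CCSCPP), which is set-covering (CCSCP) when $v=0$.
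- Requiring $z=0$ gives set-packing with under-cover penalties (CCSKPP), which is set-packing (CCSKP) when $u=0$. We regard the CCSKP as maximizing the profit $-cx$.
- Requiring both gives set-partitioning (CCSPP).

We work with two penalty-free forms. The *covering form* of (1) asks for a cover of minimum weight. It has the $n$ original columns and $m$ singleton columns $\{i\}$, with weights

$$w_j=\max\Big\{0,\ c_j+\sum_{i\in M_j}v_i\Big\},\qquad w_{n+i}=\max\{0,\ u_i+v_i\}.\tag{2}$$

The singletons are omitted for the CCSCPP and the CCSCP. The *packing form* of the CCSKPP or the CCSKP asks for disjoint columns of maximum weight, where

$$w_j=\sum_{i\in M_j}u_i-c_j\tag{3}$$

and columns with $w_j\le0$ are deleted.

In either form, let $q$ be the least positive integer such that some element belongs to at most $q$ columns. Let $\kappa$ be the least positive integer such that some element belongs to at most $\kappa$ columns *or belongs only to columns of weight at most $\kappa$*. Thus $\kappa\le q$.

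Boctor and Renaud [1] solved (1) in time $O(m^3+m^2n)$, provided that an optimal solution leaves two consecutive elements in no common selected subset. As Section 2 explains, the bound to beat is in fact $O(\min\{q,m\}(m+n))$, which holds without that proviso. We prove the following.

1. With integer data, both forms, and hence the CCSSP, can be solved exactly and deterministically in time $O(\min\{\kappa,m\}(m+n))$ (Corollary 6.1).
2. With nonnegative real weights, the CCSCP and the CCSKP can be solved with relative error $\varepsilon\in(0,1]$ in time $O(n\log(m/\varepsilon)+m\varepsilon^{-2}\log^3(m/\varepsilon))$. So can the CCSSP with $c,u\ge0$ and $v=0$ (Corollary 7.1).
3. With arbitrary real data, the CCSSP can be solved with probability above $0.86$ in time $O(m(m+n)\log(2+n/m)/\log m)$. If the weights (2) take a fixed number $\lambda$ of distinct values, time $O((m+n)^{2-1/(\lambda+1)})$ suffices (Propositions 8 and 9).
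4. Under the $k$-cycle hypothesis, the bound $O(\kappa(m+n))$ cannot be improved by a polynomial factor. Under the same hypothesis, the second result cannot be extended to the general CCSSP or to the other three special cases (Corollary 3.1).

For unrestricted costs our gain is therefore only logarithmic, and it is randomized. The fourth result explains why an exponent below two should not be expected.

## 2- Some Applications and Earlier Work

In the petal method for vehicle routing, due to Foster and Ryan [2] and extended by Ryan, Hjorring and Glover [3], the elements are customers ordered around a depot and the columns are routes. In periodic scheduling, the elements are time slots and the columns are shifts or reservations. Our exact algorithm suits covering and packing instances in which there are many long routes or shifts, but the price of each is a small number of units. Then $q$ may be proportional to $m$ while $\kappa$ is constant, and the running time falls from quadratic to linear.

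The condition of [1] can fail badly. Take six elements and the columns $\{1,2,3\}$, $\{3,4,5\}$, $\{5,6,1\}$, each of cost 1, with $v=0$ and every $u_i$ equal to $U>1$. The optimal cost is 3. Each sub-problem of [1] discards one of the three columns, so that scheme returns $2+U$.

Covering and packing with circular arcs have also been studied outside operations research. For equal weights, Lee and Lee [4] and Hsu and Tsai [5] gave algorithms that are linear once the endpoints are sorted. Weighted covering was studied by Bertossi [6], and Atallah, Chen and Lee [7] solved it by means of $q$ linear-time interval problems. Together with the routine substitution (2), their work already gives the unconditional bound $O(\min\{q,m\}(m+n))$. We claim no novelty for that bound. Solving one interval problem per arc through a fixed point is also the method used recently by Liu and Wang [8].

For polynomially bounded integer data, the all-pairs shortest path algorithm of Alman and Vassilevska Williams [9] gives time $O(m^{3-\delta}+n)$ for some small $\delta>0$, which helps only on dense instances. Moschetti, Polak and Schmidt [10] recently obtained near-linear time for a different problem on circular arcs, maximum clique. General right-hand sides, which Hochbaum and Levin [11] related to exact matching, are not considered here.

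## 3- Problem Classification

This section first reduces the problems to shortest paths and then shows which speed-ups are unlikely.

**Proposition 1**: The CCSSP, the CCSCPP and the CCSCP reduce to the covering form, and the CCSKPP and the CCSKP reduce to the packing form, in time $O(m+n)$. The data may have any signs.

**Proof**: Substituting $z=Ax+y-1$ turns (1) into the minimization of

$$(c+vA)x+(u+v)y-\sum_i v_i$$

subject to $Ax+y\ge1$. Selecting more columns preserves feasibility. We may therefore give weight zero to the columns with negative coefficients, and add them all to an optimal cover afterwards. This gives (2).

If $z=0$, substituting $y=1-Ax$ gives the objective $\sum_i u_i-(uA-c)x$ and the constraint $Ax\le1$. This gives (3). All the weights are obtained from prefix sums of $u$ and $v$. □

From now on, $Z$ denotes the optimal weight of the form considered. In the covering form we assume that every element belongs to some column, which is checked in linear time.

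Unroll the circle onto a line. The integers are called *points*, and element $i$, taken modulo $m$, lies between points $i-1$ and $i$. We write $(a,b]$ for the stretch of elements between points $a$ and $b$. Column $j$ has *copies* $(s_j+km,\ t_j+km]$, $k\in\mathbb Z$, each of weight $w_j$. At most two copies of a column meet a stretch of at most $m$ elements.

Let $D(a,b)$ be the least weight of a set of copies covering $(a,b]$, with $D(a,b)=0$ if $b\le a$. For $a\le b$, let $P(a,b)$ be the greatest weight of a set of disjoint copies inside $(a,b]$.

The *covering network* has an edge of length $w_j$ from the left end to the right end of each copy of column $j$. It also has an edge of length zero from each point $p$ to $p-1$. The distance from $a$ to $b$ is $D(a,b)$. Indeed, a path from $a$ to $b$ crosses each element of $(a,b]$ on a forward edge. Conversely, given a cover, repeatedly take a copy containing the first element not yet passed, move back to its left end and cross it. No copy is used twice. The same argument applies if the network is restricted to an interval of points and the copies are clipped to that interval.

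The *packing network* has an edge of length $-w_j$ for each copy of column $j$, and an edge of length zero from each $p$ to $p+1$. It is acyclic, and the distance from $a$ to $b\ge a$ is $-P(a,b)$.

We use the following result of [7]. *Given closed intervals with nonnegative weights and sorted endpoints, minimum-weight sequences of successively intersecting intervals from one given interval to all the others can be found in linear time.* Apply it to the clipped copies, viewed as closed intervals, together with an interval $[p,p]$ of weight zero for each point. Endpoints are bucket-sorted, with left ends first in case of ties.

This gives $D(a,b)$ for one point $a$ and all $b\in[a,a+m]$ in time $O(m+n)$. The usual recursion for acyclic networks does the same for $P$. We call either computation a *sub-problem*.

**Proposition 2**: Let $J$ be the set of columns containing element $m$, and choose their copies so that $s_j<0\le t_j$. In the covering form and the packing form, respectively,

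$$Z=\min_a D(a,a+m)=\min_{j\in J}\{w_j+D(t_j,s_j+m)\},\tag{4}$$

$$Z=\max_a P(a,a+m)=\max\Big\{P(0,m-1),\ \max_{j\in J}\{w_j+P(t_j,s_j+m)\}\Big\}.\tag{5}$$

Moreover, take an optimal solution, inclusion-minimal in the covering case, and let $a$ be the left end of any of its columns. Then one copy of each of its columns gives a cover, respectively a packing, of $(a,a+m]$.

**Proof**: A cover of $m$ consecutive elements of the line gives a cover of the circle of no greater weight. Thus every term in (4) is at least $Z$.

Let $j$ belong to a minimal optimal cover. Its other columns cover $(t_j,s_j+m]$. Suppose two copies of one of them meet this stretch, and let $(s,t]$ be the earlier copy. Then $t>t_j$ and $s+m<s_j+m$. So this column contains $M_j$, contrary to minimality.

Hence one copy of each column suffices, and $w_j+D(t_j,s_j+m)=D(s_j,s_j+m)=Z$. Since the cover contains a column of $J$, (4) follows.

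In the packing form, disjoint copies inside a stretch of $m$ elements give disjoint columns. Conversely, the columns disjoint from $j$ are exactly those with a copy inside $(t_j,s_j+m]$. A packing contains at most one column of $J$, and if it contains none, it lies inside $(0,m-1]$. □

**Corollary 2.1** (essentially [7]): Both forms can be solved in time $O(\min\{q,m\}(m+n))$. Either solve one sub-problem for each $a=0,\dots,m-1$, or rotate the numbering so that $|J|\le q$ and solve one for each $j\in J$.

Our lower bounds assume the *$k$-cycle hypothesis* of Ancona et al. [12]: for every $\delta>0$ there is a $k$ such that no algorithm, even a randomized one, detects a $k$-cycle in a directed graph with $E$ edges in time $O(E^{2-\delta})$. The reduction uses the color-coding of Alon, Yuster and Zwick [13]. Circularly layered graphs were used for lower bounds by Lincoln, Vassilevska Williams and Williams [14].

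**Proposition 3**: Assume the $k$-cycle hypothesis, and fix $0<\alpha\le1$ and $\delta>0$. Feasibility of the CCSPP cannot be decided in time $O((m+n)^{1+\alpha-\delta})$, even with bounded-error randomization. This remains true when some element belongs to at most $(m+n)^\alpha$ columns, each of size at most $(m+n)^\alpha$.

**Proof**: Fix $k\ge3$ and a directed graph with $E$ edges and no isolated vertex. Color the vertices at random with $1,\dots,k$, and keep the edges that go from a color to the next one, cyclically. A given $k$-cycle survives with probability at least $k^{-k}$.

Divide the vertices of color 1 into $O(E^{1-\alpha})$ groups of size at most $E^\alpha$. For each group $X$, place the following points around a circle, in this order:

- the vertices of $X$;
- a duplicate $X'$ of $X$, in the same order;
- the vertices of colors $2,\dots,k$, color by color;
- $E$ unused points.

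The elements are the gaps between successive points. Create a column from each vertex of $X$ to its duplicate. For each kept edge between placed vertices, create a column running forward from its tail to its head, using the duplicate when the tail is in $X$.

Then $E\le m+n=O(E)$. The element separating $X$ from $X'$ belongs to exactly $|X|$ columns, each of size $|X|$.

Columns partition the circle exactly when they can be joined end to end into a closed sequence that goes around once. Such a sequence passes through $X$, $X'$ and colors $2,\dots,k$ in turn. It therefore exists if and only if a $k$-cycle through $X$ has survived.

Run the supposed algorithm $O(\log E)$ times on each instance to reduce its error, and repeat the coloring $O(k^k)$ times. For every fixed $k$, this detects $k$-cycles in time $O(E^{2-\delta}\log E+E^{2-\alpha})$, contradicting the hypothesis. □

**Corollary 3.1**: Under the $k$-cycle hypothesis, for fixed $\alpha,\delta\in(0,1]$:

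(a) The CCSCP and the CCSKP with integer weights and $\kappa\le(m+n)^\alpha$ cannot be solved in time $O((m+n)^{1+\alpha-\delta})$.

(b) They have no approximation scheme with running time $O((m+n)(1/\varepsilon)^{1-\delta})$.

(c) The CCSSP, the CCSCPP, the CCSKPP and the CCSPP cannot be approximated within any factor in time $O((m+n)^{2-\delta})$, even if all the data are 0 or 1.

**Proof**: For (a), take $w_j=|M_j|$. Then $Z=m$ exactly when a partition exists. For (b), also take $\alpha=1$ and $\varepsilon=1/(2m)$. For (c), take $\alpha=1$, $c=0$ and all penalties equal to 1. A solution of cost zero then exists exactly when a partition does. □

## 4- Solution Techniques

The method behind Corollary 2.1 treats the columns of $J$ one at a time. We treat them together, using two facts. Distances are monotone in the starting point. Also, if the columns of $J$ have small weights, the relevant distances to any one point lie in a short range. It is then enough to record, for each value in this range, the first starting point whose distance does not exceed it.

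### 4.1- Solving the sub-problems simultaneously

Consider a network with $N$ nodes and edges in total, integer lengths and no negative cycle. Let $d$ denote distance, and suppose that the values $\pi(p)=d(0,p)$ are finite and known. As in Johnson [15], an edge $(p,p')$ of length $\ell$ has the nonnegative *reduced length* $\ell+\pi(p)-\pi(p')$.

Let $g\ge1$ and $\rho$ be integers, and let $a_1,\dots,a_f$ be distinct nodes, called *starts*, such that:

(i) there is a path of length zero from $a_{k+1}$ to $a_k$ for each $k<f$;

(ii) $\pi(a_k)\le\rho$ for each $k$.

*Algorithm 1* has two steps.

1. Form a graph on the pairs $(p,r)$ with $0\le r\le g$. Join $(p,r)$ to $(p,r+1)$ when $r<g$. For each edge $(p,p')$ of reduced length $\bar\ell$, join $(p,r)$ to $(p',r+\bar\ell)$ when $r+\bar\ell\le g$.
2. For $k=1,\dots,f$, search this graph from $(a_k,\rho-\pi(a_k))$, if that pair exists and is unlabelled. Never enter a labelled pair, and give label $k$ to each pair visited.

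**Proposition 4**: The complexity of Algorithm 1 is $O(gN)$. Afterwards, for any start $a_k$ and node $p$, $O(g)$ operations either give $d(a_k,p)$ or show that it exceeds $\pi(p)-\rho+g$.

**Proof**: The graph has size $O(gN)$ and each pair is visited at most once.

A path of length $\ell$ from $a_k$ to $p$ has reduced length $\ell+\pi(a_k)-\pi(p)$. Reduced lengths are nonnegative, so the second coordinate never decreases along a path. Hence $(p,r)$ is reachable from the pair of $a_k$ if and only if

$$d(a_k,p)\le\pi(p)-\rho+r.\tag{6}$$

If $\rho-\pi(a_k)>g$, that pair does not exist. In this case (6) fails for all $r\le g$, because $d(a_k,p)\ge\pi(p)-\pi(a_k)$.

After each search, the labelled pairs are closed under taking successors. So the label of $(p,r)$ is the least $k$ satisfying (6), and the pair is unlabelled if there is none. By (i), $d(a_k,p)$ is nonincreasing in $k$. Thus (6) holds exactly when $(p,r)$ has a label not greater than $k$.

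By (ii), $d(a_k,p)\ge\pi(p)-\rho$. Since distances are integers, the least $r\in\{0,\dots,g\}$ satisfying (6) gives $d(a_k,p)=\pi(p)-\rho+r$. If there is no such $r$, the distance exceeds $\pi(p)-\rho+g$. □

### 4.2- The set-packing problem

**Proposition 5**: Let $g\ge1$ be an integer. If the weights are integers and element $m$ belongs only to columns of weight at most $g$, the packing form can be solved in time $O(g(m+n))$.

**Proof**: Restrict the packing network to the points $0,\dots,m-1$ and the copies inside $(0,m-1]$. One sub-problem gives $\pi(p)=-P(0,p)$.

Take the distinct points $t_j$, $j\in J$, in decreasing order as starts, and let $\rho=0$. The forward edges of length zero give (i), and $\pi\le0$ gives (ii).

Run Algorithm 1. For each $j\in J$, we either obtain $P(t_j,s_j+m)$ or learn that it is less than $P(0,s_j+m)-g$. In the second case,

$$w_j+P(t_j,s_j+m)<P(0,s_j+m)\le P(0,m-1),$$

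so $j$ can be ignored in (5). We thus find the largest term of (5), and one more sub-problem recovers the corresponding packing. □

### 4.3- The set-covering and subsets-selection problems

**Proposition 6**: Let $g\ge1$ be an integer. If the weights are integers and element $m$ belongs only to columns of weight at most $g$, the covering form can be solved in time $O(g(m+n))$.

**Proof**: Clip the covering network to the points $0,\dots,m-1$. One sub-problem gives $\pi(p)=D(0,p)$.

Take the distinct points $t_j$, $j\in J$, in increasing order as starts, and let $\rho=g$. The backward edges give (i). Column $j$ covers $(0,t_j]$, so $\pi(t_j)\le w_j\le g$, which is (ii).

For all $j\in J$ and all $p$, we have $D(t_j,p)\le D(0,p)=\pi(p)-\rho+g$. Proposition 4 therefore gives every value $D(t_j,s_j+m)$. We choose the best $j$ in (4) and recover the cover with one more sub-problem. □

As an illustration, let $m=6$. Give the columns $\{4,5,6\}$, $\{5,6,1\}$, $\{6,1,2\}$ and $\{3\}$ weight 2, and the column $\{2,3,4\}$ weight 3. Then $g=2$ and the starts are $0,1,2$.

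**Table 1:** The first start that reaches each pair $(p,r)$

| $p$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\pi(p)$ | 0 | 2 | 2 | 4 | 5 | 6 |
| $r=0$ | – | 1 | 2 | 2 | 1 | 2 |
| $r=1$ | – | 1 | 2 | 1 | 1 | 1 |
| $r=2$ | 0 | 0 | 0 | 0 | 0 | 0 |

Table 1 gives $D(0,3)=4$, $D(1,4)=3$ and $D(2,5)=4$. By (4), $Z=5$, attained by $\{5,6,1\}$ and $\{2,3,4\}$.

**Corollary 6.1**: With integer data, the CCSSP, the CCSCPP, the CCSCP, the CCSKPP and the CCSKP can be solved exactly in time $O(\min\{\kappa,m\}(m+n))$, where $\kappa$ refers to the corresponding form. In particular, the CCSCP and the CCSKP with bounded integer costs take linear time.

**Proof**: For $g=1,2,\dots,m$, count for each element the columns containing it, and also those of weight greater than $g$. Prefix sums do this in time $O(m+n)$ for each $g$. Stop when some element has first count at most $g$ or second count zero, so that $g=\kappa$.

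Rotate the numbering to make this element $m$, and apply Corollary 2.1, Proposition 5 or Proposition 6. If no $g\le m$ succeeds, apply Corollary 2.1. □

Notice that only the columns through one element need small weights. The other weights may be arbitrarily large integers.

### 4.4- Approximate solutions for real weights

Rounding the weights once is not enough to obtain near-linear time, because a solution may contain many columns. We round at every scale instead, in the spirit of Zwick's approximate distance products [16]. Both forms are treated together.

For a column $j$ and a point $p$, define the *step* $\varphi_j(p)$ as follows:

- For covering, $\varphi_j(p)=\max\{p,t\}$, where $(s,t]$ is the last copy of $j$ with $s\le p$.
- For packing, $\varphi_j(p)=t$, where $(s,t]$ is the first copy of $j$ with $s\ge p$.

Each $\varphi_j$ is nondecreasing and satisfies $\varphi_j(p+m)=\varphi_j(p)+m$.

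A *chain* is a finite sequence of columns, possibly empty, and its weight is the sum of their weights. Its *end from $p$* is obtained by applying its steps in order. Larger ends are *better* for covering, and smaller ends are better for packing. The chain *closes at $p$* if its end is at least as good as $p+m$.

A closing chain gives a cover of no greater weight, or a packing of equal weight. Conversely, take the copies in Proposition 2 from left to right. They give a closing chain of weight $Z$ that uses each column of the optimal solution at most once.

Fix $0<\varepsilon\le1$. Let $\beta=\max_i\min\{w_j: i\in M_j\}$ for covering and $\beta=\max_j w_j$ for packing. Then $\beta\le Z\le m\beta$. The problem is trivial if $\beta=0$ or there is no column, so assume $\beta>0$.

Put $\theta=\varepsilon\beta/(2m)$. For covering, raise all weights below $\theta$ to $\theta$. For packing, delete the columns of weight below $\theta$. Minimal covers and packings have at most $m$ columns, so the new optimum $Z'$ satisfies

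$$|Z'-Z|\le\varepsilon Z/2,\qquad \beta\le Z'\le m\beta.\tag{7}$$

Let $H=\lceil\log_2(4m^2/\varepsilon)\rceil$ and $K=\lceil12H/\varepsilon\rceil$. For $0\le h\le H$, put $B_h=2^{h-1}\theta$ and $\sigma_h=B_h/K$. Then $B_H\ge m\beta$.

Define families of chains $\mathcal C(h,r)$ for $0\le r\le K$. The empty chain belongs to every $\mathcal C(h,0)$, and there is no other chain at level $h=0$. For $h\ge1$, the family $\mathcal C(h,r)$ also contains every concatenation $(C_1,j,C_2)$ with $C_1\in\mathcal C(h-1,r_1)$, $C_2\in\mathcal C(h-1,r_2)$ and

$$r=\lfloor r_1/2\rfloor+\lfloor w_j/\sigma_h\rfloor+\lfloor r_2/2\rfloor.\tag{8}$$

*Algorithm 2* computes, for all $h$, $r$ and $0\le p<m$, the best end $T_h(r,p)$ from $p$ of a chain in $\mathcal C(h,r)$. Entries of empty families are ignored. Among the entries that close, it chooses one minimizing $(r+2h)\sigma_h$ for covering, or maximizing $r\sigma_h$ for packing. It returns the corresponding solution.

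**Proposition 7**: Algorithm 2 returns a cover of weight at most $(1+\varepsilon)Z$, or a packing of weight at least $(1-\varepsilon)Z$. Its complexity is $O(n\log(m/\varepsilon)+m\varepsilon^{-2}\log^3(m/\varepsilon))$.

**Proof**: We first show by induction on $h$ that

$$r\sigma_h\le w(C)\le(r+2h)\sigma_h\qquad\text{for all }C\in\mathcal C(h,r).\tag{9}$$

This is clear for the empty chain. The lower bound holds because (8) rounds down and $\sigma_h=2\sigma_{h-1}$. The three roundings lose at most $\sigma_h/2$, $\sigma_h$ and $\sigma_h/2$. Each of the two shorter chains has an error of at most $2(h-1)\sigma_{h-1}=(h-1)\sigma_h$. These amounts sum to $2h\sigma_h$.

Next, every chain of weight at most $B_h$ belongs to some $\mathcal C(h,r)$. For $h=0$, such a chain is empty, since $B_0<\theta$. For $h\ge1$, split a nonempty chain at the first column where the running weight exceeds half the total. The parts before and after this column weigh at most $B_{h-1}$, so induction applies to them. The index given by (8) is at most $w(C)/\sigma_h\le K$.

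Now let $h$ be least with $B_h\ge Z'$. Then $1\le h\le H$ and $B_h<2Z'$, so

$$2h\sigma_h\le4HZ'/K\le\varepsilon Z'/3.$$

An optimal closing chain belongs to some $\mathcal C(h,r)$, so an entry of this family closes. By (9), the chosen chain weighs at most $(1+\varepsilon/3)Z'$ for covering, and at least $(1-\varepsilon/3)Z'$ for packing. Together with (7), this gives the stated guarantees.

It remains to compute the tables, which are extended to all points by periodicity. At level $h$, let $U(r,p)$ be the better of $T_{h-1}(2r,p)$ and $T_{h-1}(2r+1,p)$, ignoring indices above $K$. Let $S(r,p)$ be the best value of $\varphi_j(p)$ over the columns with $\lfloor w_j/\sigma_h\rfloor=r$.

For each $r$, the values $S(r,\cdot)$ are found by sweeping over two periods. For covering, keep the largest right end of the copies with $s\le p$. For packing, keep the smallest right end of those with $s\ge p$. Thus $S$ takes time $O(n+mK)$.

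For two tables $F$ and $G$, define

$$(F*G)(r,p)=\operatorname*{best}_{r_1+r_2=r}G\big(r_2,F(r_1,p)\big).$$

Steps are nondecreasing, so a better intermediate point never gives a worse end. Therefore $T_h=(U*S)*U$, with $p$ as an additional candidate for $T_h(0,p)$. Each level takes time $O(n+mK^2)$.

The value $\beta$ is found in time $O(m+n\log m)$ with a segment tree. To recover the solution, unfold the stored choices, skip the parts that do not move the point, and stop if $p+m$ is reached. This omits no column of a packing and only unnecessary columns of a cover. It lists at most $m$ columns in time $O(mH)$. The total is $O(H(n+mK^2))$, as stated. □

**Corollary 7.1**: The guarantee and complexity of Proposition 7 hold for the CCSCP with $c\ge0$, for the CCSKP, and for the CCSSP with $c,u\ge0$ and $v=0$. In these cases the objective equals that of the corresponding form.

By Corollary 3.1(b), the exponent of $1/\varepsilon$ in a scheme linear in $m+n$ cannot fall below 1 under the $k$-cycle hypothesis. We do not close the gap between 1 and 2.

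## 5- The Number of Sub-problems to be Solved

We return to exact solutions with real weights. When the columns are long and numerous, both the reduction procedure of [1] and Corollary 2.1 may leave a number of sub-problems proportional to $m$.

Fewer suffice if a bounded probability of error is allowed. A long solution is likely to be met by randomly chosen points, while short solutions can be listed directly. Sampling to meet long paths goes back to Ullman and Yannakakis [17], and separating nodes by degree in cycle problems to Alon, Yuster and Zwick [18]. The two algorithms below always return a feasible solution.

Reduce the covering network modulo $m$. Give the edge of column $j$ the *advance* $|M_j|$, and each backward edge the advance $-1$. Let $\deg(p)\ge1$ be the out-degree of node $p$, and let $\Delta$ be the average out-degree, so that $1\le\Delta\le2+n/m$. Put

$$\mu(p)=1+\frac{\deg(p)}{\Delta},\qquad L=\frac{\log m}{2\log(2\Delta)}.$$

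Then $\sum_p\mu(p)=2m$. A walk is *light* if the sum of $\mu$ over the tails of its edges is at most $L$.

*Algorithm 3* has three steps.

1. List all light walks, and retain a closed one of least length among those with total advance at least $m$, if there is one.
2. Draw $\lceil4m/L\rceil$ nodes independently, choosing $p$ with probability $\mu(p)/(2m)$. Compute $D(p,p+m)$ for each node drawn.
3. Return the best cover found.

**Proposition 8**: For arbitrary real data, Algorithm 3 solves the CCSSP with probability at least $1-e^{-2}$. Its complexity is

$$O\!\left(m(m+n)\,\frac{\log(2+n/m)}{\log m}\right).$$

**Proof**: A closed walk of advance at least $m$, started at any of its nodes $p$, unrolls to a walk that covers $(p,p+m]$. In particular, Step 1 produces only covers.

By (4), there is a closed walk of advance $m$ and length $Z$. Decompose it into simple cycles. Their advances are multiples of $m$ and their lengths are nonnegative. So one of them, say $C$, has advance at least $m$ and length at most $Z$. Every node $p$ of $C$ then satisfies $D(p,p+m)=Z$.

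If $C$ is light, Step 1 finds an optimal cover. Otherwise, each draw meets $C$ with probability greater than $L/(2m)$, and Step 2 fails with probability at most $e^{-2}$.

To count the light walks, note that

$$\deg(p)\le\Delta\,2^{\deg(p)/\Delta}\le(2\Delta)^{\mu(p)}.$$

The product of the degrees of the tails along a light walk is therefore at most $(2\Delta)^L=\sqrt m$. A uniform random walk from the same origin follows it with probability at least $1/\sqrt m$. Hence there are at most $\sqrt m$ light walks with a given origin and number of edges. They have at most $L$ edges, since $\mu\ge1$.

The one-edge extensions of a walk are either all light or all not light. Depth-first search therefore spends constant time per light walk, and Step 1 takes time $O(m^{3/2}\log m)=O(m^2/\log m)$. Step 2 takes time $O(\lceil m/L\rceil(m+n))$. □

**Corollary 8.1**: This complexity is $o(m(m+n))$ whenever $n\le m^{1+o(1)}$. If $n=O(m)$, only $O(m/\log m)$ sub-problems are solved and the complexity is $O(m^2/\log m)$.

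The saving becomes polynomial when there are few different weights, as happens when the price of a route or shift depends only on its type.

**Proposition 9**: If the weights take a fixed number $\lambda$ of distinct real values, either form can be solved with probability at least $1-e^{-2}$ in time $O((m+n)^{2-1/(\lambda+1)})$.

**Proof**: Let $k=\lceil(m+n)^{1/(\lambda+1)}\rceil$. Fix an optimal solution, inclusion-minimal in the covering case. Its columns have distinct left ends.

Solve the sub-problems at $\lceil2m/k\rceil$ uniformly drawn points. If the solution has more than $k$ columns, one of its left ends is drawn with probability at least $1-e^{-2}$. Proposition 2 then gives an optimum.

To handle the other case, let $S_\ell(p)$ be the best step from $p$ among the columns having the $\ell$-th weight. These values are computed by the sweeps of Proposition 7.

For a nonnegative integer vector $b=(b_1,\dots,b_\lambda)$ with sum at most $k$, let $T(b,p)$ be the best end from $p$ of a chain that has $b_\ell$ columns of the $\ell$-th weight for each $\ell$. Writing $\mathbf e_\ell$ for the $\ell$-th unit vector, monotonicity of the steps gives

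$$T(0,p)=p,\qquad T(b,p)=\operatorname*{best}_{\ell:\ b_\ell>0}S_\ell\big(T(b-\mathbf e_\ell,p)\big).$$

The vector $b$ determines the weight of the chain. If the optimal solution has at most $k$ columns, a closing entry of best weight therefore gives an optimum.

Run both procedures and return the better result. The total time is $O(\lceil m/k\rceil(m+n)+mk^\lambda)$, which is within the stated bound. □
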